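\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm,caption,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\rlearn}{\mathtt{rPerceptron}}

\title{Reproducible Learning of Halfspaces: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impagliazzo, Lei, Pitassi, and Sorrell showed that halfspaces with a margin can be learned \emph{reproducibly}: two runs that share their random coins, but not their data, usually return the same hypothesis. We give a short, self-contained proof of this theorem. Our learner iterates one contraction on one sample, and then outputs a sum of shared Gaussian vectors with signs chosen by the last iterate. The analysis consists of two elementary lemmas. It needs neither the boosting and foams of the original proof, nor the batching, generalization bounds, Johnson--Lindenstrauss lemma, and grid rounding of the later proof by Kalavasis et al. The learner is proper and runs in polynomial time. For error $\eps$, margin $\tau$, and reproducibility $\rho$, it uses $\widetilde O(\eps^{-1}\tau^{-6}\rho^{-2})$ examples in any dimension.
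\end{abstract}

\section{Introduction}

An empirical finding earns trust when a second team, working from its own data, arrives at it too. Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS22} turned this standard into a property that an algorithm can provably have. We keep their name for it, although \emph{replicability} is now the usual term.

\begin{definition}[Reproducibility \cite{ILPS22}]
\label{def:rep}
A randomized algorithm $\mathcal A$ is \emph{$\rho$-reproducible} on a distribution $D$ if
\[
\Pr_{\vec s_1,\vec s_2,r}\left[\mathcal A(\vec s_1;r)=\mathcal A(\vec s_2;r)\right]\ge 1-\rho .
\]
Here $\vec s_1$ and $\vec s_2$ are independent i.i.d.\ samples from $D$, and the two runs share the internal randomness $r$.
\end{definition}

Their paper treats statistical queries, heavy-hitters, and medians, and builds up to its main learning theorem, which is our subject \cite[Theorem~1.5 and Corollary~6.5]{ILPS22}. It says that halfspaces in $\R^d$ with margin $\tau$ can be learned $\rho$-reproducibly, to error $\eps$ and with success probability $1-\rho$, from
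\begin{equation}
\label{eq:old}
\widetilde O\left(\frac{d^{10/9}}{\tau^{76/9}\rho^{20/9}\eps^{28/9}}\right)
\qquad\text{or}\qquad
\widetilde O\left(\frac{d^{15/4}}{\tau^{10}\rho^{5/2}\eps^{9/2}}\right)
\end{equation}
examples. The first bound comes with time exponential in $d$, and the second with polynomial time.

\subsection{Our Main Result}

We obtain both guarantees from a single, different algorithm.

\begin{theorem}[Theorem~\ref{thm:main}, Restated]
Let $\eps,\rho\in(0,1)$, and let $f$ be a halfspace with margin $\tau$ in a distribution $D$ over $\R^d$. Algorithm $\rlearn$ is $\rho$-reproducible, runs in polynomial time, and with probability at least $1-\rho$ returns a halfspace $h$ with $\Pr_{x\sim D}[h(x)=f(x)]\ge1-\eps$. Its sample complexity is
\[
O\left(\frac{\log^2(4/(\eps\rho))}{\tau^{6}\rho^{2}\eps}\right).
\]
\end{theorem}

This improves on both bounds in \eqref{eq:old} in every parameter. The proof has two steps.

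\begin{enumerate}
\item \textbf{A canonical vector.} A Perceptron-style update with weight decay is a contraction. Averaged over $D$, it therefore has a unique fixed point $v$. Taking two inner products with the fixed-point equation shows that $v$ has small squared hinge loss. That one estimate is used twice: it shows that $v$ has a good margin on most of $D$, and it bounds the sampling noise of the update at $v$. By contraction, the iteration on a sample ends close to $v$.

\item \textbf{Rounding to signs.} We record on which side of $k=\widetilde O(\tau^{-2})$ shared random hyperplanes the last iterate lies, and add up the correspondingly signed normals. Nearby vectors are unlikely to be separated by any of the hyperplanes. On a point where $v$ has margin $\tau/2$, each signed normal favors the correct label by $\Omega(\tau)$ in expectation, so their sum is very likely to be correct.
\end{enumerate}

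With high probability the output \emph{equals} the rounding of $v$, which does not depend on the sample. We thus need to prove accuracy only for that vector, and no generalization bound is called for.

\paragraph{Related Work.}
The proof in \cite[Sections~5--6 and Appendix~B]{ILPS22} builds a reproducible weak learner from a martingale inequality for vector sums and a rounding scheme based on foams or boxes. It then develops a reproducible form of smooth boosting, using rejection sampling and reproducible statistical queries. Larsen, Mathiasen, and Svendsen \cite{LMS25} corrected the sample bound for that booster and gave a better booster.

The closest work, and the simplest earlier proof that we know, is due to Kalavasis, Karbasi, Larsen, Velegkas, and Zhou \cite{KKLVZ24}. They were the first to remove boosting and the dependence on $d$. Their main algorithm trains $\widetilde O(\tau^{-4}\rho^{-2})$ support vector machines on disjoint batches, averages them, applies a Gaussian projection, rounds to a random grid, and maps the result back to $\R^d$. We owe to them the plan of concentrating one accurate vector and discretizing it along $\widetilde O(\tau^{-2})$ shared Gaussian directions. Our contribution is a more direct way to carry out each half of that plan.
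\begin{itemize}
\item To obtain the vector, they use an imported margin generalization bound, an argument that margins survive averaging, and concentration of the average. Lemma~\ref{lem:fixed} replaces all three, along with the batches and the SVM solver.
\item To discretize it, they use the Johnson--Lindenstrauss lemma and two lemmas on Alon--Klartag rounding. Lemma~\ref{lem:round} replaces these by a calculation with scalar Gaussians.
\end{itemize}
That algorithm uses $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ examples, and a variant that runs stochastic gradient descent on each batch uses $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$. They also reach $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$, which is better than our bound, in time exponential in $\tau^{-2}$ by calling the finite-class learner of \cite{BGH23}. Their formulation has a separate failure probability, and their definition asks for reproducibility on all distributions. The theorem of \cite{ILPS22} requires neither feature. Appendix~\ref{app:variants} obtains the first at a polylogarithmic cost and the second at the cost of a factor $O(1/\eps)$.

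Our ingredients have a history outside reproducibility. The update is an averaged and damped form of the relaxation method \cite{Agm54,MS54}, or equivalently gradient descent on a regularized squared hinge loss. It is classical that regularization gives stability \cite{BE02}, and measuring the noise only at the population optimum is a standard device in the theory of SVMs \cite{SC08}. Eaton et al.\ \cite{EHK25} combine strong convexity with grid rounding for reproducible ridge regression, with bounds that depend on $d$. Rounding by random hyperplanes comes from \cite{GW95,Cha02}. Sums of signed Gaussian vectors \cite{PV13} and Gaussian offsets \cite{KSW16} are used in one-bit compressed sensing. Section~\ref{sec:halfspaces} does not rely on any result from these works.

\paragraph{Open Questions and Future Work.}
Without reproducibility, $\widetilde O(\eps^{-1}\tau^{-2})$ examples suffice. We pay a further factor $k^2/\rho^2$, which comes from a union bound over the $k$ signs. Can an equally simple polynomial-time rounding pay only $k/\rho^2$, and so match the exponential-time bound of \cite{KKLVZ24}? What is the optimal exponent of $\tau$?

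\section{Learning Halfspaces}
\label{sec:halfspaces}

We first present the learner and derive its guarantees from two lemmas. The lemmas are proved in Section~\ref{sec:lemmas}.

\subsection{Reproducible Halfspace Learner: An Overview}

Norms are Euclidean, and $\sign(0)=1$. As in \cite{ILPS22}, halfspaces pass through the origin, the learner is told $\tau$, and it may use real arithmetic and draw continuous random variables from $r$.

\begin{definition}[Margin]
Let $w^*\in\R^d$ be a unit vector and let $\tau\in(0,1]$. The halfspace $f(x)=\sign(w^*\cdot x)$ has \emph{margin} $\tau$ in $D$ if $f(x)\,(w^*\cdot x)/\|x\|\ge\tau$ for every $x$ in the support of $D$.
\end{definition}

Let $U$ be the distribution of the unit vector $u=f(x)\,x/\|x\|$ for $x\sim D$. The margin condition says that $w^*\cdot u\ge\tau$, and a halfspace with normal $w$ labels $x$ correctly whenever $w\cdot u>0$. We write
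\[
\ell(z,u)=\max\{0,\ \tau-z\cdot u\}
\]
for the amount by which $z\cdot u$ falls short of $\tau$.

\begin{algorithm}[H]
\caption{$\rlearn(\vec s;r)$ ~ // a $\rho$-reproducible halfspace learner}
\label{alg:main}
Parameters: reproducibility $\rho$, accuracy $\eps$, margin $\tau$, and
\[
\lambda=\frac{\eps\tau^2}{2},\qquad
k=\left\lceil\frac{128}{\tau^2}\ln\frac{4}{\eps\rho}\right\rceil,\qquad
m=\left\lceil\frac{k^2}{\lambda\rho^2}\right\rceil,\qquad
T=\left\lceil\frac{2}{\lambda}\ln\frac{k}{\rho}\right\rceil
\]
Input: $m$ labeled examples $(x_i,f(x_i))$, with the $x_i$ drawn independently from $D$\\
Output: a halfspace $h$
\begin{algorithmic}[1]
\STATE $u_i\gets f(x_i)\,x_i/\|x_i\|$ for $i=1,\dots,m$, and $z_0\gets0$
\FOR{$t=0,\dots,T-1$}
\STATE $z_{t+1}\gets\frac{1}{1+\lambda}\left(z_t+\frac1m\sum_{i=1}^m\ell(z_t,u_i)\,u_i\right)$
\ENDFOR
\STATE Using $r$, draw independent $g_1,\dots,g_k\sim N(0,I_d)$ and $b_1,\dots,b_k\sim N(0,1)$
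\STATE Define $R(z)=\sum_{j=1}^k\sign(g_j\cdot z+b_j)\,g_j$
\RETURN $h(x)=\sign(R(z_T)\cdot x)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reproducible Halfspace Learning]
\label{thm:main}
Let $\eps,\rho\in(0,1)$, and let $f$ be a halfspace with margin $\tau$ in a distribution $D$ over $\R^d$. Then $\rlearn$ is $\rho$-reproducible, and with probability at least $1-\rho$ its output satisfies $\Pr_{x\sim D}[h(x)=f(x)]\ge1-\eps$. It uses $O\big(\eps^{-1}\tau^{-6}\rho^{-2}\log^2(4/(\eps\rho))\big)$ examples and $\widetilde O(d\,\eps^{-2}\tau^{-8}\rho^{-2})$ time.
\end{theorem}

\begin{proof}
Let $v$ be the vector given by Lemma~\ref{lem:fixed}. It has norm at most $1$, and it depends on neither the sample nor $r$.

\textbf{Reproducibility:}
Since $1+\lambda\ge e^{\lambda/2}$, Lemma~\ref{lem:fixed}(ii) gives
\[
\E\|z_T-v\|\le(1+\lambda)^{-T}+\frac{1}{2\sqrt{\lambda m}}\le\frac{\rho}{k}+\frac{\rho}{2k}.
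\]
The map $R$ is independent of $z_T$, so by Lemma~\ref{lem:round}(i),
\begin{equation}
\label{eq:canonical}
\Pr_{\vec s,r}[R(z_T)\ne R(v)]\le\frac{k}{\pi}\,\E\|z_T-v\|\le\frac{3\rho}{2\pi}<\frac\rho2 .
\end{equation}
Hence, with probability at least $1-\rho$, two runs that share $r$ both output the halfspace with normal $R(v)$.

\textbf{Correctness:}
Call a unit vector $u$ \emph{good} if $v\cdot u\ge\tau/2$. By Lemma~\ref{lem:fixed}(i), the vectors that are not good have mass at most $\lambda/\tau^2=\eps/2$ under $U$. By Lemma~\ref{lem:round}(ii), each good $u$ satisfies
\[
\Pr_r[R(v)\cdot u\le0]\le e^{-k\tau^2/128}\le\eps\rho/4 .
\]
So the mass of the good vectors with $R(v)\cdot u\le0$ has expectation at most $\eps\rho/4$ over $r$. By Markov's inequality, it exceeds $\eps/2$ with probability at most $\rho/2$. Outside this event and the event in \eqref{eq:canonical}, the output has error at most $\eps$.

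\textbf{Sample complexity and runtime:}
The algorithm uses $m=\lceil 2k^2/(\eps\tau^2\rho^2)\rceil$ examples and $O(d(mT+k))$ operations. Substituting $k$ and $T$ gives the stated bounds.
\end{proof}

\subsection{Reproducible Halfspace Learner -- Lemmas}
\label{sec:lemmas}

\subsubsection{Concentration Around a Fixed Point}

\begin{lemma}[Canonical Vector]
\label{lem:fixed}
There is a vector $v$ with $\|v\|\le1$, determined by $U$, $\tau$, and $\lambda$, such that
\begin{enumerate}
\item[(i)] $\Pr_{u\sim U}[v\cdot u<\tau/2]\le\lambda/\tau^2$, and
\item[(ii)] the last iterate of Algorithm~\ref{alg:main} satisfies $\E\|z_T-v\|\le(1+\lambda)^{-T}+1/(2\sqrt{\lambda m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $u$, the map $z\mapsto z+\ell(z,u)u$ replaces the coordinate $a=z\cdot u$ by $\max\{a,\tau\}$ and leaves the component orthogonal to $u$ unchanged. It is therefore $1$-Lipschitz, and so is any average of such maps. Thus
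\[
\Phi(z)=\frac{z+\E_{u\sim U}[\ell(z,u)\,u]}{1+\lambda}
\qquad\text{and}\qquad
\widehat\Phi(z)=\frac{z+\frac1m\sum_i\ell(z,u_i)\,u_i}{1+\lambda}
\]
are both contractions of $\R^d$ with factor $1/(1+\lambda)$. Let $v$ be the unique fixed point of $\Phi$, and abbreviate the random variable $\ell(v,u)$ to $\ell$. The equation $\Phi(v)=v$ reads
\[
\lambda v=\E[\ell\,u].
\]
Take its inner product first with $v$, using $\ell\,(v\cdot u)=\ell\,(\tau-\ell)$, and then with $w^*$, using $w^*\cdot u\ge\tau$ and $\ell\ge0$. This gives
\begin{equation}
\label{eq:two}
\lambda\|v\|^2=\tau\,\E[\ell]-\E[\ell^2]
\qquad\text{and}\qquad
\lambda\|v\|\ge\lambda\,(v\cdot w^*)\ge\tau\,\E[\ell].
\end{equation}
Consequently,
\begin{equation}
\label{eq:loss}
0\le\E[\ell^2]\le\lambda\|v\|\,(1-\|v\|)\le\lambda/4 .
\end{equation}
In particular $\|v\|\le1$. If $v\cdot u<\tau/2$ then $\ell^2>\tau^2/4$, so (i) follows from Markov's inequality.

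For (ii), let $\xi=\frac1m\sum_i\ell(v,u_i)u_i-\E[\ell\,u]$. This is an average of $m$ independent centered vectors, so \eqref{eq:loss} gives $\E\|\xi\|^2\le\E[\ell^2]/m\le\lambda/(4m)$. Since $z_{t+1}=\widehat\Phi(z_t)$ and $\widehat\Phi(v)-v=\xi/(1+\lambda)$,
\[
\|z_{t+1}-v\|\le\|\widehat\Phi(z_t)-\widehat\Phi(v)\|+\|\widehat\Phi(v)-v\|\le\frac{\|z_t-v\|+\|\xi\|}{1+\lambda}.
\]
Starting from $z_0=0$ and summing the geometric series, we get
\begin{equation}
\label{eq:path}
\|z_T-v\|\le(1+\lambda)^{-T}\|v\|+\|\xi\|/\lambda .
\end{equation}
Now take expectations, using $\|v\|\le1$ and $\E\|\xi\|\le\sqrt{\lambda/(4m)}$.
\end{proof}

\subsubsection{Sign-Based Rounding Scheme}

\begin{lemma}[Rounding to Signs]
\label{lem:round}
Let $R$ be the random map in Algorithm~\ref{alg:main}, and fix any $z,v\in\R^d$.
\begin{enumerate}
\item[(i)] $\Pr_r[R(z)\ne R(v)]\le k\|z-v\|/\pi$.
\item[(ii)] If $\|v\|\le1$, $\gamma\in(0,1]$, and $u$ is a unit vector with $v\cdot u\ge\gamma$, then $\Pr_r[R(v)\cdot u\le0]\le e^{-k\gamma^2/32}$.
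\end{enumerate}
\end{lemma}

\begin{proof}
Let $(g,b)$ be one of the $k$ pairs $(g_j,b_j)$.

(i) The signs of $g\cdot z+b$ and $g\cdot v+b$ differ only if $-b$ lies between $g\cdot z$ and $g\cdot v$. This interval is independent of $b$ and has expected length $\sqrt{2/\pi}\,\|z-v\|$. The density of $b$ is at most $1/\sqrt{2\pi}$, so the signs differ with probability at most $\|z-v\|/\pi$. Take a union bound over the $k$ pairs.

(ii) The variables $A=(g\cdot v+b)/\sqrt{1+\|v\|^2}$ and $B=g\cdot u$ are jointly Gaussian with mean $0$ and variance $1$. Their correlation is $c=(v\cdot u)/\sqrt{1+\|v\|^2}$. The inner product $R(v)\cdot u$ is a sum of $k$ independent copies of $X=\sign(A)\,B$. Since $\E[B\mid A]=cA$,
\begin{equation}
\label{eq:bias}
\E[X]=c\,\E|A|=\sqrt{\frac{2}{\pi}}\cdot\frac{v\cdot u}{\sqrt{1+\|v\|^2}}\ge\frac\gamma2 .
\end{equation}
Put $\theta=\gamma/8$. Because $|X|=|B|$, we have $\E[e^{-\theta X}+e^{\theta X}]=\E[e^{-\theta B}+e^{\theta B}]=2e^{\theta^2/2}\le2+2\theta^2$. Also $\E[e^{\theta X}]\ge1+\theta\,\E[X]\ge1+\theta\gamma/2$. Subtracting,
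\[
\E[e^{-\theta X}]\le1+2\theta^2-\theta\gamma/2=1-\gamma^2/32 .
\]
By Markov's inequality, $\Pr[R(v)\cdot u\le0]\le\E[e^{-\theta R(v)\cdot u}]\le(1-\gamma^2/32)^k\le e^{-k\gamma^2/32}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Alternative Guarantees}
\label{app:variants}

Each variant below changes only the parameters of Algorithm~\ref{alg:main}. Neither is used in the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{A Separate Failure Probability.}
Let $0<\delta\le\rho$. Take $k=\lceil512\,\tau^{-2}\ln(4/(\eps\delta))\rceil$, and define $m$ and $T$ from $k$ as before. Then $m=O\big(\eps^{-1}\tau^{-6}\rho^{-2}\log^2(4/(\eps\delta))\big)$, and the proof of $\rho$-reproducibility is unchanged. We show that the error exceeds $\eps$ with probability at most $\delta$.

We use Bernstein's inequality for vectors \cite{Pin94}: if $\xi$ is the average of $m$ i.i.d.\ centered vectors $\xi_i\in\R^d$ with $\|\xi_i\|\le M$ and $\E\|\xi_i\|^2\le\sigma^2$, then for every $a>0$,
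\[
\Pr[\|\xi\|\ge a]\le2\exp\left(-\frac{ma^2}{2\sigma^2+2Ma/3}\right).
\]
For the vector $\xi$ in Lemma~\ref{lem:fixed} we may take $\sigma^2=\lambda/4$ and $M=3$, since $\ell\le2$ and $\|\E[\ell\,u]\|=\lambda\|v\|\le1$. With $a=\lambda\tau/10$, the right-hand side is at most $2e^{-m\lambda\tau^2/100}\le2e^{-k^2\tau^2/100}\le\delta/2$.

Fix a sample with $\|\xi\|<a$. By \eqref{eq:path}, $\|z_T-v\|\le\rho/k+\tau/10\le\tau/5$. Hence $\|z_T\|\le6/5$, and $z_T\cdot u\ge\tau/4$ for every good $u$. Lemma~\ref{lem:round}(ii) uses its norm assumption only in \eqref{eq:bias}, which remains true for norms up to $6/5$. Applying it to $z_T$ gives $\Pr_r[R(z_T)\cdot u\le0]\le e^{-k\tau^2/512}\le\eps\delta/4$ for every good $u$. As in Theorem~\ref{thm:main}, Markov's inequality shows that the error is at most $\eps$, except with a further probability $\delta/2$.

\medskip
\noindent\textbf{Reproducibility Without the Margin Promise.}
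Let the examples $(x,y)$ come from any distribution on $(\R^d\setminus\{0\})\times\{\pm1\}$, and put $u=yx/\|x\|$. The fixed point $v$ still exists. The first identity in \eqref{eq:two} and the bound \eqref{eq:path} still hold, because neither uses $w^*$. Substituting $\tau\ell\le(\tau^2+\ell^2)/2$ in that identity gives $\E[\ell^2]+2\lambda\|v\|^2\le\tau^2$. Thus $\E\|\xi\|^2\le\tau^2/m$ and $\|v\|^2\le1/\eps$, and so
\[
\E\|z_T-v\|\le\frac{(1+\lambda)^{-T}}{\sqrt\eps}+\frac{\tau}{\lambda\sqrt m}.
\]
For $T=\lceil(2/\lambda)\ln(k/(\eps\rho))\rceil$ and $m=\lceil(2k\tau/(\lambda\rho))^2\rceil$, this is at most $3\rho/(2k)$, and \eqref{eq:canonical} follows. The learner is then $\rho$-reproducible on every such distribution, and it remains accurate on those with margin $\tau$. It uses $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$ examples, which is still below both bounds in \eqref{eq:old}.

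\end{document}
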